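# Hyper-Knowledge Suffices: Matching the Best Global and Personalized Softmax Heads on Log-Concave Features in a Dimension-Free Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

FedHKD replaces the public dataset of federated distillation by "hyper-knowledge", the class means of representations and of soft predictions. Its analysis does not say how accurate the resulting models are. We prove that summaries of this kind suffice to match centralized training of a multiclass softmax head. We assume a fixed feature extractor and unrestricted local computation. We also assume that the features of each of the $M$ client–class pairs are dominated by some log-concave distribution, which covers log-concave classes as well as log-concave clients with arbitrary labels. No margin, norm bound or similarity between clients is assumed.

Our algorithm, FedHKR (Federated Hyper-Knowledge Routing), runs for $O(\epsilon^{-2}\log^9(M/\epsilon))$ rounds and uploads $\tilde O(M^2)$ vectors per round, whatever the feature dimension $d$ and the conditioning. Each personalized model has cross-entropy at most $\epsilon$ above that of its client's best linear head. An input-dependent mixture of these models has cross-entropy at most $\epsilon$ above that of the best global linear head. A nonlinear global model is necessary: already for two Gaussian classes, producing an accurate linear head in $r$ rounds can require $\Omega(d^2/r^3)$ bits when $d\ge Cr^2$.

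## 1 Introduction

In federated learning (FL), clients train a model together while their data stay where they were collected. The standard scheme, FedAvg (McMahan et al., 2017), alternates local training with averaging of parameters. Its messages are vectors, so one round is cheap, but heterogeneous clients may need many rounds. Guarantees for such methods depend on a condition number, a norm bound or a measure of similarity between clients. Second-order methods reduce this dependence by exchanging $d\times d$ matrices.

Heterogeneity also creates two goals. A client wants a model that suits its own classes, and the server wants one that suits all classes. Chen, Wang and Vikalo (2023) ask for personalized models that are accurate locally and can be aggregated into an accurate global model. In their method, FedHKD, class means of representations and of soft predictions stand in for the data that a client lacks. Their experiments support the idea, but their theorems bound gradients of the local objectives. This leaves open whether a few means can carry enough information to match centralized training.

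In this paper we show that they can, for a fixed feature extractor, features dominated by log-concave distributions, and unrestricted local computation. The number of rounds is independent of the dimension, the conditioning, the norm of the best head and the degree of heterogeneity (Theorem 1). The guarantee is agnostic: the classes may overlap and the softmax model may be misspecified.

The starting point is Grünbaum's inequality. A halfspace that contains the mean of a log-concave class contains a constant fraction of the class. Thus a client that classifies a foreign mean correctly has made progress on data it has never seen. For nearly separable log-concave classes, this already gives logarithmically many rounds (Theorem 2).

To minimize cross-entropy, the classes must be reweighted by soft predictions, which destroys log-concavity. Our main technical step (Lemma 1) shows that every such reweighting splits, up to a small remainder, into logarithmically many pieces whose means obey a quantitative, dimension-free Grünbaum inequality.

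The personalized models are combined with weights that depend on the input. Theorem 4 shows that averaging linear heads cannot achieve comparable communication, even for two Gaussian classes.

## 2 Related Work

### 2.1 Heterogeneous Federated Learning

SCAFFOLD (Karimireddy et al., 2020) corrects client drift, with rates governed by smoothness and conditioning. DANE (Shamir et al., 2014) and DiSCO (Zhang and Xiao, 2015) are fast when local Hessians are similar. Arjevani and Shamir (2015) prove that dependence on such parameters is necessary for a broad class of methods that output a parameter vector. They also prove an $\Omega(d^2)$-bit bound for unrestricted one-round protocols. Acharya et al. (2019) obtain communication sublinear in $d$ under norm bounds. Our round bound involves none of these parameters, because we match the loss of the best head without computing it.

### 2.2 Personalized Federated Learning with Prototypes

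FedProto (Tan et al., 2022), FedHKD (Chen et al., 2023) and FedHPro (Wang et al., 2026) regularize local training with shared prototypes and prove stationarity bounds. CCVR (Luo et al., 2021) and the Gaussian heads of Turazza et al. (2026) use second moments in addition to means. Training on other clients' means is an idea we take from FedHKD. Input-dependent combination of models goes back to mixtures of experts (Jacobs et al., 1991) and multiple-source adaptation (Mansour et al., 2008).

### 2.3 Communication Complexity of Learning

Daumé et al. (2012) learn separators by exchanging selected points. The distribution-free halfspace protocols of Balcan et al. (2012) and Braverman et al. (2021) communicate the equivalent of roughly $d$ examples. For non-concentrated, separable distributions, Balcan et al. give $\tilde O(\sqrt d/\epsilon^2)$ rounds of vector messages. They also show that allowing a predictor outside the hypothesis class lowers the cost of learning parities from $\Omega(d^2)$ to $O(d)$ bits. Kane et al. (2019) give further separations of this kind. We know of no published round bound for softmax cross-entropy with vector messages that is free of dimension, norm and similarity parameters.

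Our outer loop uses functional gradient boosting (Friedman, 2001) and the link between multiaccuracy and loss minimization (Gopalan et al., 2023). The determinant potential in Lemma 1 comes from outlier removal (Blum et al., 1998; Dunagan and Vempala, 2004), whose guarantees depend on $d$. We remove that dependence by confining the argument to a subspace of logarithmic dimension. The lower bound is a Gaussian form of pointer chasing (Nisan and Wigderson, 1993).

## 3 Methodology

### 3.1 Problem Formulation

Client $i$ has a weight $p_i>0$, with $\sum_ip_i=1$, and a distribution $D_i$ of representations and labels $(X,Y)\in\mathbb R^d\times[k]$. A *source* is a pair $s=(i,j)$ for which the measure
$$\mu_s(\cdot)=p_i\,D_i(X\in\cdot\,,\,Y=j)$$
is nonzero, and $j(s)$ denotes its label. There are $M\ge2$ sources, their list is public, and every class occurs in one. We write $\mu(f)=\int f\,d\mu$ and $|\mu|=\mu(1)$. Logarithms are natural, and log-concave distributions are assumed to have densities.

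**Assumption 1.** There is a known $K\ge1$ such that every source satisfies $\mu_s\le KP_s$ for some log-concave probability distribution $P_s$.

The distributions $P_s$ may be unknown and unrelated. The assumption holds with $K=1$ in each of the following cases:

- every class is log-concave at every client;
- every client has log-concave features and arbitrary labels;
- a log-concave population with arbitrary labels is divided arbitrarily among the clients.

The local and global losses of a probabilistic classifier $\pi$ are
$$L_i(\pi)=\mathbb E_{D_i}[-\log\pi_Y(X)],\qquad L(\pi)=\sum_ip_iL_i(\pi).$$
A *linear head* is the softmax of affine functions $\theta_1,\dots,\theta_k$. Let $L_i^*$ and $L^*$ be the infima of these losses over all linear heads.

In one round, each client uploads a message computed from its own distribution and earlier uploads, and the server broadcasts the messages. Local computation is unrestricted. Finite samples and finite precision are treated in Section 4.

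We maintain a joint model $q(x)=(q_s(x))_s$, a probability vector over sources. It defines a router $\omega$, personalized models $q^i$ and a global model $\bar q$:
$$\omega_i=\sum_jq_{(i,j)},\qquad q^i_j=\frac{q_{(i,j)}}{\omega_i},\qquad \bar q(x)=\sum_i\omega_i(x)\,q^i(x). \tag{1}$$

### 3.2 Faithful Hyper-Knowledge

Write $[y]_a^b=\max\{a,\min\{y,b\}\}$.

**Definition 1.** A nonzero measure $\nu$ has an *$(R,\alpha)$-faithful mean* if its mean $z=\nu(x)/|\nu|$ satisfies
$$\frac1{|\nu|}\,\nu\big([u]_{-1}^{R}\big)\ \ge\ \min\{u(z),1\}-\alpha\qquad\text{for every affine }u.$$

In words, a margin achieved on the mean is also achieved on the data by a bounded function. This fails when the mean is determined by a few distant points.

**Lemma 1.** There is an absolute constant $\alpha_0>0$ such that, for each $0<\alpha\le\alpha_0$, some $R=O(\log^3(1/\alpha))$, $R\ge1$, has the following property. Let $B$ be a measure on $\mathbb R^d$ with $|B|\le1$ and $B\le P/\alpha$ for a log-concave distribution $P$. Then
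$$B=B_0+B_1+\dots+B_J,\qquad J\le1+\log_2(1/\alpha),\qquad |B_0|<\alpha,$$
where each of $B_1,\dots,B_J$ has mass at least $\alpha/2$ and an $(R,\alpha)$-faithful mean.

The proof is in Appendix A.2. For a sufficiently large absolute constant $C_0$, we set
$$\alpha=\Big(\frac{\epsilon}{KM}\Big)^{C_0},\qquad T=\log\frac1\alpha,\qquad V=(R+3)T.$$

For every pair of sources with $j(s)<j(t)$, source $t$ applies Lemma 1 to $q_s\mu_t$. This is its own data, weighted by the soft prediction for $s$. Its *hyper-knowledge for $s$* is the list $(b_l,z_l)_{l=1}^J$ of the masses and means of the pieces. Thus $b_l$ is a share of a mean soft prediction, and $z_l$ is a weighted mean representation.

### 3.3 Local Training Objective

Source $s$ trains a hinge-loss classifier on its own weighted data, with the received means as negative examples. That is, it finds an affine function $u_{st}$ within $\alpha$ of the supremum of
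$$W_{st}(u)=\mu_s\big(q_t\min\{u,1\}\big)+\sum_{l=1}^Jb_l\min\{-u(z_l),1\}. \tag{2}$$
Define $\psi_{st}=T\,[u_{st}]_{-R}^{1}$ and $\psi_{ts}=-\psi_{st}$. For sources with equal labels, put $\psi_{st}=0$.

### 3.4 Global Aggregation

Let $H$ denote Shannon entropy. The pairwise classifiers define an update direction and its gain:
$$f_s=\sum_tq_t\psi_{st}-\log\bar q_{j(s)}-H(\bar q),\qquad a=\sum_s\mu_s(f_s). \tag{3}$$
The joint model is updated by
$$q_s\ \leftarrow\ (1-\alpha)\,\frac{q_se^{\eta f_s}}{\sum_tq_te^{\eta f_t}}+\frac\alpha M,\qquad\eta=\frac a{V^2}. \tag{4}$$
Every party can evaluate $q$ at any input from the uploads alone.

### 3.5 FedHKR: Summary of the Framework

> **Algorithm 1 (FedHKR).** Start with $q_s\equiv1/M$ and repeat the following four rounds.
>
> 1. Each client $i$ finds a linear head on its own classes with loss at most $L_i^*+\alpha$. It mixes this head, with weight $\alpha$, with the uniform distribution on those classes. If the result has smaller local loss than $q^i$, it is uploaded and replaces $q^i$. The router $\omega$ is unchanged.
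> 2. The sources upload their hyper-knowledge.
> 3. The sources solve (2) and upload the functions $u_{st}$.
> 4. Each source uploads $\mu_s(f_s)$. If $a\le\epsilon/2$, output the models (1). Otherwise apply (4).

### 3.6 Convergence Analysis

Let $\Lambda=\log(KM/\epsilon)$. The proofs are in Appendix A.3.

**Theorem 1.** Under Assumption 1, for every $0<\epsilon\le1/2$, FedHKR stops after $O(\epsilon^{-2}\Lambda^8\log M)$ rounds. Each source uploads $O(M\Lambda)$ vectors in $\mathbb R^{d+1}$ per round. The output satisfies
$$L(\bar q)\le L^*+\epsilon\qquad\text{and}\qquad L_i(q^i)\le L_i^*+\epsilon\quad\text{for every client }i.$$
If no class is held by two clients, the algorithm may be stopped after $O(\epsilon^{-1}\Lambda^8)$ rounds with the same guarantees.

The local inequalities alone need no collaboration. The content of the theorem is that a mixture of these locally accurate models is also globally accurate, after a number of rounds that does not depend on $d$.

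When the sources are nearly separable, a simpler protocol converges geometrically.

**Theorem 2.** Suppose that each $P_s=\mu_s/|\mu_s|$ is log-concave. Suppose also that, for a known $0<\delta<1/10$, any two sources with different labels admit a halfspace $\mathcal H$ with $P_s(\mathcal H)\le\delta$ and $P_t(\mathcal H)\ge1-\delta$. Then $O(\log(1/\delta))$ rounds, with one mean or one halfspace per pair per round, produce a single classifier with error $O(M\delta\log(1/\delta))$ on every source.

## 4 Communication Analysis

### 4.1 Finite Samples and Finite Precision

For $\Omega\ge2$, let $L_\Omega^*$ and $L_{i,\Omega}^*$ be the best losses of heads in which every $\theta_j$ has a coefficient vector of norm at most $\Omega$.

**Theorem 3.** Let Assumption 1 hold, let $0<\epsilon\le1/2$, and suppose $\mathbb E_{D_i}|X|\le\Omega$ for all $i$, with $\Omega$ known. Then $\mathrm{poly}(d,M,K,1/\epsilon,\log\Omega)$ independent examples per client suffice for a version of FedHKR to achieve
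$$\mathbb E\,L(\bar q)\le L_\Omega^*+2\epsilon,\qquad\mathbb E\,L_i(q^i)\le L_{i,\Omega}^*+2\epsilon\quad\text{for every }i.$$
It uses $O(\epsilon^{-2}\Lambda^8\log M)$ rounds, $O(M\Lambda)$ vectors per source per round, and $O(\Lambda+\log(\Omega d))$ bits per coordinate.

The scale $\Omega$ thus enters only through its logarithm, and it does not affect the number of rounds. The proof is in Appendix A.4.

### 4.2 Comparison with Linear Aggregation

**Theorem 4.** There are absolute constants $C,c>0$ such that, for all $r\ge1$ and $d\ge Cr^2$, some family of instances has the following properties.

1. There are two equally weighted clients, each holding one Gaussian class. For some $\Omega=2^{O(r)}\sqrt d$, we have $\mathbb E_{D_i}|X|\le\Omega$ and $L_\Omega^*\le10^{-3}$.
2. Consider any randomized $r$-round protocol whose server outputs, on every instance and with probability at least $2/3$, a linear head with classification error at most $1/10$. It must upload at least $cd^2/r^3$ bits in the worst case.

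The proof is in Appendix A.5. Messages are unrestricted, so the theorem covers every method whose global model is a parameter average of linear heads.

On the same family, apply Theorem 3 with $\epsilon=10^{-3}$. Classification error is at most cross-entropy divided by $\log2$, so Markov's inequality gives the accuracy and success probability required in Theorem 4. The costs compare as follows.

| Global model | Rounds | Uploaded bits |
|---|---|---|
| Linear head, any protocol | at most $r$ | at least $cd^2/r^3$ |
| Routed mixture, FedHKR | $O(1)$ | $O(d(r+\log d))$ |

## 5 Conclusion

For features dominated by log-concave distributions, mean representations and mean soft predictions suffice to match the best global and personalized softmax heads. The number of rounds does not depend on dimension, conditioning or heterogeneity, provided that the personalized models are combined by a router.

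The feature extractor is fixed throughout, and we prove neither a running-time bound nor differential privacy. The total upload is $\tilde O(M^2d/\epsilon^2)$ numbers, which improves on exchanging matrices only when $d$ is large relative to $M$ and $1/\epsilon$.

## A Appendix

### A.1 Facts about Log-Concave Distributions

Log-concavity is preserved by surjective affine maps and by conditioning on convex sets of positive probability. Let $P$ be log-concave, let $u\ne0$ be affine, and put $\|u\|^2=P(u^2)$. The following hold with absolute constants. Fact (F2) is due to Carbery and Wright (2001). For the others, see Lovász and Vempala (2007, Section 5).

- **(F1)** $P(|u|>y\|u\|)\le Ce^{-cy}$ for $y>0$.
- **(F2)** $P(|u|\le y\|u\|)\le Cy$ for $y>0$.
- **(F3)** An isotropic log-concave vector $Z\in\mathbb R^\rho$ has density at most $2^{8\rho}\rho^{\rho/2}$. The unit ball has volume at most $(2\pi e/\rho)^{\rho/2}$, so $\Pr(|Z|\le c_1)\le e^{-\rho}$ for an absolute $c_1>0$.
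- **(F4)** (Grünbaum's inequality.) A closed halfspace containing the mean of $P$ has probability at least $1/e$.

### A.2 Proof of Lemma 1

Throughout, $\alpha$ is below a small absolute constant and $\rho=\lceil3\log(1/\alpha)\rceil$. Let $\mathcal A$ be the $(d+1)$-dimensional space of affine functions, and let $C_1$ be a large absolute constant.

Call a measure $\mu$ with $|\mu|\le1$ *tame* if some Euclidean norm on $\mathcal A$ satisfies the following three conditions.

- **(T1)** $\mu\big(u^2\,\mathbf 1\{|u|>C_1\rho\}\big)\le\alpha^6$ whenever $\|u\|=1$.
- **(T2)** $\mu(|u|\le\alpha^3)\le\alpha/8$ whenever $\|u\|=1$.
- **(T3)** Every $(\rho+1)$-dimensional subspace of $\mathcal A$ contains orthonormal $Z_1,\dots,Z_\rho$ with $\mu(|Z|\le c_1)\le\alpha/8$.

A measure $\mu\le P/\alpha$ with $|\mu|\le1$ is tame for the $L^2(P)$ norm, even with all three right-hand sides halved. Indeed, (T1) follows by integrating (F1), and (T2) follows from (F2). For (T3), choose the $Z_a$ with $P$-mean zero. Then (F3) bounds the mass by $e^{-\rho}/\alpha\le\alpha^2$.

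We prove the lemma for every tame measure. Tameness passes to smaller measures, so it suffices to prove the following claim and apply it repeatedly to the remainder.

**Claim.** A tame $\mu$ with $|\mu|\ge\alpha$ has a restriction $\nu$ with $|\nu|\ge|\mu|/2$ and an $(R,\alpha)$-faithful mean.

*Step 1: few directions are thin.* Let $\nu\le\mu$ have mass at least $\alpha/4$. Let $\lambda_1\le\dots\le\lambda_{d+1}$ be the eigenvalues of the form $u\mapsto\nu(u^2)$ with respect to $\|\cdot\|$. Conditions (T2) and (T1) give
$$\alpha^7/8\ \le\ \lambda_1\ \le\ \lambda_{d+1}\ \le\ C_1^2\rho^2+1\ \le\ 1/\alpha. \tag{5}$$
If $d+1>\rho$, apply (T3) to the span of the first $\rho+1$ eigenfunctions. At least half of $\nu$ lies in $\{|Z|>c_1\}$, so
$$\rho\,\lambda_{\rho+1}\ \ge\ \nu(|Z|^2)\ \ge\ c_1^2|\nu|/2. \tag{6}$$

*Step 2: removing outliers in the thin directions.* Put $\rho'=\min\{\rho,d+1\}$ and start with $\nu=\mu$. Write $\bar\nu=\nu/|\nu|$, and let $E$ be the span of the first $\rho'$ eigenfunctions of the current $\nu$. Choose a basis $e_1,\dots,e_{\rho'}$ of $E$ that is orthonormal in $L^2(\bar\nu)$, and define
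$$\tau=\sum_ae_a^2,\qquad O=\{\tau>6\rho^2\},\qquad\beta=\bar\nu(\tau\mathbf 1_O)\le\rho.$$
If $\beta\le\alpha^4$, stop. Otherwise delete $O$ from $\nu$ and repeat. A deletion removes a fraction at most $\beta/(6\rho^2)\le1/2$ of the current mass.

By eigenvalue interlacing, $\lambda_1\cdots\lambda_{\rho'}$ is the smallest determinant of the form on a $\rho'$-dimensional subspace. A deletion multiplies the determinant on $E$ by
$$\det\big(I-\bar\nu(ee^\top\mathbf 1_O)\big)\le e^{-\beta}.$$
It therefore multiplies $\lambda_1\cdots\lambda_{\rho'}$ by at most $e^{-\beta}$. As long as the mass is at least $\alpha/4$, (5) shows that the deletions so far satisfy
$$\sum\beta\ \le\ \rho\log(8/\alpha^8)\ \le\ 3\rho^2. \tag{7}$$

Suppose the mass before a deletion is at least $|\mu|/2$. Afterwards it is at least $\alpha/4$, so (7) applies. The mass is then in fact at least $|\mu|\big(1-\sum\beta/(6\rho^2)\big)\ge|\mu|/2$. By induction this holds throughout. Each deletion has $\beta>\alpha^4$, so (7) also shows that the process stops.

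*Step 3: affine functions are nearly bounded.* Let $\nu$ be the final measure, and let $\|\cdot\|_1$ and $\|\cdot\|_2$ denote norms under $\bar\nu$. Take $g\in\mathcal A$ with $\|g\|_2=1$. Write $g=e+w$, with $e\in E$ and $w$ in the span of the other eigenfunctions. If $E=\mathcal A$, then $w=0$.

The two parts are orthogonal under $\bar\nu$. Hence $e^2\le\tau$ pointwise, and $\|w\|^2\le2\rho/c_1^2$ by (6). Set
$$g''=e\,\mathbf 1_O+w\,\mathbf 1\{|w|>C_1\rho\|w\|\},\qquad g'=g-g''.$$
Then
$$|g'|\le\Gamma:=\sqrt6\,\rho+C_1\rho\sqrt{2\rho}/c_1.$$
The stopping rule and (T1) give
$$\|g''\|_2\le\alpha^2+\big(4\rho\alpha^5/c_1^2\big)^{1/2}\le2\alpha^2.$$
Consequently $1=\bar\nu(gg')+\bar\nu(gg'')\le\Gamma\|g\|_1+1/2$. By homogeneity, every affine $g$ satisfies $\|g\|_2\le2\Gamma\|g\|_1$ and
$$\bar\nu\big((|g|-2\Gamma^2\|g\|_1)_+\big)\le4\Gamma\alpha^2\|g\|_1. \tag{8}$$

*Step 4: the mean is faithful.* Let $R=8\Gamma^2-1=O(\rho^3)$ and let $z$ be the mean of $\nu$. Definition 1 is trivial when $u(z)\le-1$.

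Otherwise put $g=u+1$ and $p=\bar\nu(g_+)$. Since $\bar\nu(g)=g(z)>0$, we have $p\ge g(z)$ and $\|g\|_1\le2p$. By (8),
$$\bar\nu\big(\min\{g_+,4\Gamma^2p\}\big)\ge p(1-8\Gamma\alpha^2)\ge p(1-\alpha/2).$$
Pointwise, $\min\{g_+,8\Gamma^2\}\ge\min\{1,2/p\}\cdot\min\{g_+,4\Gamma^2p\}$. Therefore
$$\bar\nu\big(\min\{g_+,R+1\}\big)\ge\min\{p,2\}(1-\alpha/2)\ge\min\{g(z),2\}-\alpha.$$
Subtracting $1$ from both sides gives Definition 1. ∎

### A.3 Convergence Analysis of FedHKR

For $C_0$ large enough, we have $\alpha\le\alpha_0$, $\max\{K,M\}\le1/\alpha$, and
$$3M^2T\alpha\le\epsilon/4,\qquad\alpha\le\epsilon^2/(200V^2). \tag{9}$$
Initially and after (4), $q_s\ge\alpha/M$. A replacement in step 1 leaves $q_s\ge\alpha^2/M\ge\alpha^3$. Hence $|f_s|\le RT+3T=V$.

#### A.3.1 Lemmas

**Lemma 2.** In every iteration and for every linear head $\theta$,
$$a\ge L(\bar q)-L(\theta)-\epsilon/4.$$

*Proof.* Fix a pair with $j(s)<j(t)$. Write $A=q_t\mu_s$, $B=q_s\mu_t$, $u=u_{st}$ and $g=\theta_{j(s)}-\theta_{j(t)}$.

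We have $\psi_{st}/T\ge\min\{u,1\}$ and $\psi_{ts}/T=[-u]_{-1}^R$. Use faithfulness on $B_1,\dots,B_J$ and the lower bound $-1$ on $B_0$. Together with the choice of $u$, this gives
$$\frac{A(\psi_{st})+B(\psi_{ts})}T\ \ge\ W_{st}(u)-2\alpha\ \ge\ W_{st}(g/T)-3\alpha.$$
Jensen's inequality gives $b_l\min\{-g(z_l)/T,1\}\ge B_l(\min\{-g/T,1\})$ for $l\ge1$. Also $B_0(\min\{-g/T,1\})\le\alpha$. Hence
$$A(\psi_{st})+B(\psi_{ts})\ \ge\ A(\min\{g,T\})+B(\min\{-g,T\})-4T\alpha.$$

Let $\mathbb E$ refer to $(X,Y)\sim\sum_ip_iD_i$, and put $\gamma_j=\min\{\theta_Y(X)-\theta_j(X),T\}$. Since $\gamma_Y=0$, summing over pairs yields
$$\sum_s\mu_s\Big(\sum_tq_t\psi_{st}\Big)\ \ge\ \mathbb E\sum_j\bar q_j\gamma_j-2M^2T\alpha. \tag{10}$$
By the Gibbs variational inequality and $e^{-T}=\alpha$,
$$H(\bar q)-\sum_j\bar q_j\gamma_j\ \le\ \log\sum_je^{-\gamma_j}\ \le\ \log\sum_je^{\theta_j-\theta_Y}+M\alpha. \tag{11}$$
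The last step uses $k\le M$ and $\sum_je^{\theta_j-\theta_Y}\ge1$. The right side of (11) has expectation $L(\theta)+M\alpha$. Substituting (10) and (11) into (3) and using (9) proves the lemma. ∎

Define the potential
$$\Phi(q)=\sum_s\mu_s(-\log q_s)=\sum_ip_i\,\mathbb E_{D_i}[-\log\omega_i]+\sum_ip_iL_i(q^i).$$

**Lemma 3.** Step 1 does not increase $\Phi$. If $a>\epsilon/2$, the update (4) decreases $\Phi$ by at least $a^2/(4V^2)$.

*Proof.* The first statement follows from the second expression for $\Phi$.

Antisymmetry of $\psi$ and the definition of $H$ give $\sum_sq_sf_s=0$ at every input. Hoeffding's lemma then gives $\log\sum_sq_se^{\eta f_s}\le\eta^2V^2/2$. Mixing with the uniform distribution costs at most $-\log(1-\alpha)\le2\alpha$. So $\Phi$ decreases by at least
$$\eta a-\eta^2V^2/2-2\alpha. \tag{12}$$
For $\eta=a/V^2$ this equals $a^2/(2V^2)-2\alpha$, which is at least $a^2/(4V^2)$ by (9). ∎

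#### A.3.2 Theorems

**Proof of Theorem 1.** The potential starts at $\log M$ and is nonnegative. By Lemma 3 there are at most $1+16V^2\epsilon^{-2}\log M$ iterations, and $V=O(\Lambda^4)$. The message size follows from $J=O(\Lambda)$.

At termination $a\le\epsilon/2$, so Lemma 2 gives $L(\bar q)\le L^*+3\epsilon/4$. Removing absent classes from a head cannot increase its local loss, so the head required in step 1 exists. After that step, $L_i(q^i)\le L_i^*+3\alpha\le L_i^*+\epsilon$. The model does not change between step 1 and the output.

Now suppose that no class is held by two clients, so that $\Phi=L(\bar q)$. Let $\Delta_n$ be $\Phi-L^*$ after step 1 of iteration $n$. This sequence is nonincreasing. If $\Delta_{n+1}>\epsilon$, Lemma 2 gives $a\ge\Delta_n/2$ in iteration $n$, and Lemma 3 gives
$$\Delta_{n+1}\le\Delta_n-\frac{\Delta_n^2}{16V^2},\qquad\text{so}\qquad\frac1{\Delta_{n+1}}\ge\frac1{\Delta_n}+\frac1{16V^2}.$$
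Thus $\Delta_{n+1}\le\epsilon$ once $n\ge16V^2/\epsilon$, unless the algorithm has already stopped. ∎

**Proof of Theorem 2.** All pairs with $j(s)<j(t)$ run the following in parallel, starting from $\mathcal K=\mathbb R^d$. While $P_t(\mathcal K)>e\delta$:

1. Source $t$ uploads the mean $z$ of $P_t$ conditioned on $\mathcal K$.
2. Source $s$ returns a closed halfspace that contains $z$ and has $P_s$-probability at most $\delta$.
3. This halfspace is removed from $\mathcal K$, which stays convex.

A suitable halfspace exists, because the closure of $\mathcal H$ contains $z$. Otherwise (F4), applied to the opposite halfspace, would give $\delta\ge P_t(\mathcal K)/e$.

By (F4) again, each removal multiplies $P_t(\mathcal K)$ by at most $1-1/e$. After $O(\log(1/\delta))$ steps, $P_t(\mathcal K)\le e\delta$ and $P_s(\mathcal K^c)=O(\delta\log(1/\delta))$.

Say that $s$ beats $t$ at $x$ if $x\in\mathcal K$, and that $t$ beats $s$ otherwise. Predict the label of an unbeaten source if there is one. All unbeaten sources have the same label. By a union bound, a source is beaten on its own data with probability $O(M\delta\log(1/\delta))$. ∎

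### A.4 Proof of Theorem 3

Let $\hat\mu_s$ be the empirical version of $\mu_s$, formed from $N$ examples per client with the same weights $p_i$.

*Tameness.* We show that for $N\ge\mathrm{poly}(d/\alpha)$, each $\hat\mu_s$ is tame for the $L^2(P_s)$ norm with probability at least $1-\alpha$. Recall that $\mu_s$ satisfies (T1)–(T3) with a factor of two to spare.

The sets in (T2) and (T3) are defined by quadratic inequalities. They form a class of VC dimension $O(d^2)$, so these conditions follow from uniform convergence.

For (T1), let $\zeta(x)=\max_{\|u\|=1}|u(x)|$. By (F1), $P_s(\zeta^4)=O(d^2)$. For some $y=\mathrm{poly}(d/\alpha)$, Markov's inequality gives $\hat\mu_s(\zeta^2\mathbf 1\{\zeta>y\})\le\alpha^6/4$ with probability at least $1-\alpha/2$. The rest of the integral in (T1) equals
$$\int_0^{y^2}\hat\mu_s\big(u^2>\max\{C_1^2\rho^2,t\},\ \zeta\le y\big)\,dt.$$
Uniform convergence over these sets, to accuracy $\alpha^6/(4y^2)$, completes the verification.

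Let $\mathcal E$ be the event that all $\hat\mu_s$ are tame and that each client's empirical mean of $|X|$ is at most $\Omega/\alpha$. Then $\Pr(\mathcal E)\ge1-2M\alpha$.

*Rounding.* Run Algorithm 1 on the empirical measures. Restrict local heads to norm $\Omega$ and the functions in (2) to norm $2\Omega$. The comparison function $g/T$ in Lemma 2 remains feasible for every head of norm at most $\Omega$.

On $\mathcal E$, the pieces have mass at least $\alpha/2$, so $|z_l|\le2\Omega/\alpha^2$. All uploaded numbers are therefore bounded by $\mathrm{poly}(\Omega/\alpha)$. So are the Lipschitz constants of the local losses, and of (2) as a function of $(u,b_l,z_l)$.

Solve each local problem to accuracy $\alpha/2$, and round uploads to multiples of $(\alpha/(\Omega d))^C$ for a large absolute $C$. In step 1, round before comparing losses. The rounded solutions are $\alpha$-optimal for the unrounded problems, which is all that Appendix A.3 uses.

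The remaining change is that the algorithm sees a value $\hat a$ with $|\hat a-a|\le\alpha$. At termination, Lemma 2 still bounds the empirical excess loss by $\epsilon$. In any other iteration $a\ge\epsilon/3$. With $\eta=\hat a/V^2$, expression (12) is then at least
$$\frac{a^2-\alpha^2}{2V^2}-2\alpha\ \ge\ \frac{a^2}{4V^2}.$$
The round bound follows as before. Outside $\mathcal E$, enforce the same limits on rounds and message lengths.

*Generalization.* The output is determined by a transcript of $\mathsf B=\mathrm{poly}(d,M,K,1/\epsilon,\log\Omega)$ bits, where $\mathsf B$ does not depend on $N$. Its pointwise losses lie in $[0,3T]$. Hoeffding's inequality and a union bound over transcripts bound the expected gap between each empirical loss and its population value by $O(T\sqrt{\mathsf B/N})$. This is at most $\epsilon/2$ for polynomial $N$.

The complement of $\mathcal E$ contributes at most $6MT\alpha\le\epsilon/2$. Finally, the empirical loss of any fixed head is nonnegative and unbiased. Adding these bounds and taking the infimum over heads proves the theorem. ∎

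### A.5 Proof of Theorem 4

Let $\mathsf h$ denote differential entropy and $U$ the uniform distribution on the unit sphere of $\mathbb R^n$. We use two known results.

- **Radial isotropy** (Tyler, 1987). If a random unit vector $v$ has a density with respect to $U$, there is a positive definite $Q$ with $\det Q=1$ such that $\hat v=Qv/|Qv|$ satisfies $\mathbb E\,\hat v\hat v^\top=I/n$.
- **Geometric Brascamp–Lieb inequality** (Barthe, 1998; entropy form by Carlen and Cordero-Erausquin, 2009). Let $G$ be a random $n\times n$ matrix with finite entropy and second moment. If unit vectors $v_a$ and weights $c_a\ge0$ satisfy $\sum_ac_av_av_a^\top=I$, then $\mathsf h(G)\le\sum_ac_a\mathsf h(Gv_a)$.

**Lemma 4.** Let $G$ be as above, and let $v$ be an independent random unit vector with $\mathrm{KL}(v\,\|\,U)<\infty$. Then
$$\mathsf h(Gv\mid v)\ \ge\ \mathsf h(G)/n-\mathrm{KL}(v\,\|\,U).$$

*Proof.* Take $Q$ and $\hat v$ as above, and put $G'=GQ^{-1}$. Then $\mathsf h(G')=\mathsf h(G)$ and
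$$\mathsf h(Gv\mid v)=\mathsf h(G'\hat v\mid v)+n\,\mathbb E\log|Qv|.$$
The function $y\mapsto\mathsf h(G'y)$ is bounded on the sphere, by the second-moment bound and subadditivity. By Carathéodory's theorem, some finitely supported law gives $(yy^\top,\mathsf h(G'y))$ the same expectation as the law of $\hat v$ does. The Brascamp–Lieb inequality therefore gives $\mathsf h(G'\hat v\mid v)\ge\mathsf h(G)/n$.

The function $|Qv|^{-n}$ is a probability density with respect to $U$. Nonnegativity of relative entropy gives $\mathrm{KL}(v\,\|\,U)\ge-n\,\mathbb E\log|Qv|$, which finishes the proof. ∎

*The instances.* Let $n=\lfloor(d-1)/(r+1)\rfloor\ge d/(4r)$. Draw independent $n\times n$ standard Gaussian matrices $G_1,\dots,G_{r+1}$. Client 1 receives those with odd indices and client 2 those with even indices. Fix a unit vector $v_0$, and define
$$g_t=G_tv_{t-1},\qquad v_t=g_t/|g_t|.$$
Each $g_t$ is standard Gaussian, and $G_{t+1}$ is independent of $g_1,\dots,g_t$.

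Split $w\in\mathbb R^d$ into a scalar $w_0$, blocks $w_1,\dots,w_{r+1}\in\mathbb R^n$, and any leftover coordinates. Define
$$\delta_1(w)=w_1-w_0g_1/\sqrt n,\qquad\delta_t(w)=w_t-G_tw_{t-1}/\sqrt n\quad(2\le t\le r+1).$$
With $\lambda=100^{r+2}$, define covariance matrices by
$$w^\top\Sigma_iw=\lambda^{-2}|w|^2+\lambda^2\sum_{t\equiv i\ (\mathrm{mod}\ 2)}|\delta_t(w)|^2.$$
Let $e_0$ be the unit vector of the scalar coordinate. Client 1 holds the positive class $\mathcal N(e_0,\Sigma_1)$, and client 2 holds the negative class $\mathcal N(-e_0,\Sigma_2)$. Each distribution depends only on its owner's matrices.

The family consists of the instances with $\|G_t\|_{\rm op}\le3\sqrt n$ and $\sqrt n/2\le|g_t|\le2\sqrt n$ for all $t$. For large $C$, Gaussian concentration gives this event probability at least $0.9$. On it, $\mathbb E_{D_i}|X|=O(\lambda\sqrt d)$.

Let $w^*$ have $w_0^*=1$, all $\delta_t(w^*)=0$, and zero leftover coordinates. Then $|w^*|\le2^{r+2}$, and $w^*_{r+1}$ is a positive multiple of $v_{r+1}$ of length at least $2^{-r-1}$. Under the two classes, $\langle w^*,X\rangle$ has mean $\pm1$ and standard deviation at most $50^{-3}$. The logit $10\langle w^*,x\rangle$ thus has cross-entropy below $10^{-3}$. This proves part 1.

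*An accurate head reveals $v_{r+1}$.* Suppose that $\mathrm{sign}(\langle w,x\rangle+b)$ has error at most $1/10$, so that each class has error at most $1/5$. With $\sigma_i^2=w^\top\Sigma_iw$, this gives $w_0+b\ge0.8\sigma_1$ and $w_0-b\ge0.8\sigma_2$.

Hence $w_0>0$. After scaling to $w_0=1$, we get $\sigma_i\le3$ and $|\delta_t(w)|\le3/\lambda$ for all $t$. Induction on $t$ gives $|w_{r+1}-w^*_{r+1}|\le3^{r+2}/\lambda$. It follows that
$$\big\langle w_{r+1}/|w_{r+1}|,\ v_{r+1}\big\rangle\ge1/2. \tag{13}$$

Take a protocol as in part 2 that uploads at most $\mathsf B$ bits, and enforce this limit on all inputs. Fix its randomness so that (13) holds with probability at least $1/2$ over the unconditioned Gaussian matrices. Let $\Pi_t$ be the transcript of the first $t$ rounds.

If the transcript were independent of $v_{r+1}$, (13) would have probability at most $e^{-n/8}$. The data-processing inequality therefore gives
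$$I(g_{r+1};\Pi_r)\ \ge\ n/16-\log2\ \ge\ n/32. \tag{14}$$

*Information grows slowly.* Put
$$\mathcal F_t=(\Pi_t,g_1,\dots,g_t),\qquad I_t=I(g_{t+1};\mathcal F_t),$$
so that $I_0=0$. Reveal the items of $\mathcal F_t$ round by round. Each is a function of one client's matrices and earlier items. The two clients' matrices therefore remain conditionally independent at every stage.

Fix $1\le t\le r$. Let $\mathcal G$ consist of $\mathcal F_{t-1}$ and the round-$t$ message of the owner of $G_{t+1}$. The other client owns $G_t$. We use three facts.

1. Given $\mathcal G$, the matrix $G_{t+1}$ is independent of the pair formed by $g_t$ and the other client's round-$t$ message.
2. The law of $v_t$ given $\mathcal G$ equals its law given $\mathcal F_{t-1}$. Its expected divergence from $U$ is thus $I(v_t;\mathcal F_{t-1})\le I_{t-1}$.
3. Since $G_{t+1}$ is independent of $g_1,\dots,g_{t-1}$, we have $I(G_{t+1};\mathcal G)\le\mathsf B$.

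Apply Lemma 4 conditionally on $\mathcal G$. Its finiteness hypotheses hold almost surely, by facts 2 and 3 and induction on $t$. We obtain
$$\mathsf h(g_{t+1}\mid\mathcal F_t)\ \ge\ \frac{\mathsf h(G_{t+1})-\mathsf B}n-I_{t-1}.$$
Since $\mathsf h(G_{t+1})=n\,\mathsf h(g_{t+1})$, this says $I_t\le I_{t-1}+\mathsf B/n$. Hence $I_r\le r\mathsf B/n$. Comparing with (14),
$$\mathsf B\ \ge\ \frac{n^2}{32r}\ \ge\ \frac{d^2}{512\,r^3}.\qquad∎$$
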